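# Sharp Exponential Concentration for Fréchet Mean Estimation in Non-Positive Curvature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun and Park proved that a geometric-median-of-means concentrates exponentially around the Fréchet mean in a non-positive curvature (NPC) space, under a second moment and an entropy condition. We determine the best constant in such inequalities. In every NPC space we construct an estimator whose error is at most $(1+\varepsilon)\sqrt{2\lambda_X\log(1/\Delta)/n}+C_\varepsilon\sigma_X/\sqrt n$ with probability $1-\Delta$, provided $n\ge C_\varepsilon\log(e/\Delta)$. Here $\sigma_X^2$ is the variance and $\lambda_X\le\sigma_X^2$ is the largest directional variance. The estimator uses neither quantity, and no entropy condition or lower curvature bound is imposed. The Gaussian constant $\sqrt2$ cannot be lowered in any NPC space with two distinct points. We also give two convex M-estimators with explicit bounds. One has tail probability at most $2(1+r^2/\sigma^2)^{-n/2}$ whenever $\sigma_X\le\sigma$, which is the exact minimax exponent.

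## 1. Introduction

Let $P$ be a probability measure with finite second moment on a metric space $(\mathcal M,d)$. Its *Fréchet mean* is
$$x^*=\arg\min_{x\in\mathcal M}\int d(x,y)^2\,\mathrm dP(y).$$
We estimate $x^*$ from i.i.d. observations $X_1,\dots,X_n$ when $P$ may be heavy-tailed and $\mathcal M$ is a global NPC space. Examples are hyperbolic spaces, positive definite matrices with the affine-invariant metric, metric trees and spaces of phylogenetic trees. The last two branch, and so have no lower curvature bound. The aim is the smallest radius $r(n,\Delta)$ for which some estimator satisfies
$$\mathbb P\big(d(\hat x,x^*)\le r(n,\Delta)\big)\ge1-\Delta .$$

In $\mathbb R^D$, the benchmark is the radius
$$\sqrt{\operatorname{tr}(\Sigma_X)/n}+\sqrt{2\|\Sigma_X\|\log(1/\Delta)/n}\tag{1}$$
of the empirical mean of Gaussian data. Lugosi and Mendelson [14] attained it up to a constant factor under a second moment. On the line, the constant $\sqrt2$ was attained by Catoni [5] for known variance and by Lee and Valiant [12] for unknown variance; see also [8, 18, 20]. In higher dimensions, combining one-dimensional estimates [6] loses the constant of Jung's theorem. Gupta, Hopkins and Price [9] showed that part of this loss is avoidable.

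For NPC spaces, write $\sigma_X^2=\mathbb E\,d(x^*,X)^2$. The closest results are the following.

- Yun and Park [19, Theorem 3 and Corollary 1] obtained the radius $C\sigma_X\sqrt{\log(1/\Delta)/n}$. Here $C>2000\sqrt{AD}$, where $A$ and $D$ are entropy constants. Their infinite-dimensional bounds lose a logarithm or a power of $n$. They left open the extension of sub-Gaussian performance to metric spaces.
- Kim, Park and Bhattacharya [11, Theorem 4.3] removed the entropy condition and obtained $11\sigma_X\sqrt{\log(1.4/\Delta)/n}$.
- Bartl, Lugosi, Oliveira and Rico [2, Theorem 4.4] proved a two-term bound of the form (1), which also allows contamination. It requires a lower curvature bound, and its constant is at least 928.

Our main result, Theorem 3, gives the two-term bound in every NPC space, with the confidence term of (1) reproduced up to a factor $1+\varepsilon$. As in [19], the estimator needs the confidence level but no information about $P$. Theorems 1 and 2 give explicit sharp bounds in terms of $\sigma_X$ alone, and Proposition 1 is the matching lower bound. The contribution lies in the curved case; we claim no priority for flat special cases.

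Two obstacles arise. Comparing candidate means in pairs controls only the diameter of a confidence set, whereas its radius is what matters. We therefore test many candidates at once, each against randomly weighted Fréchet means of the whole group. Also, a general NPC space has no covariance matrices and no Gaussian perturbations of the kind used in [6]. We obtain uniformity over directions by expanding the test statistic into geodesically log-concave terms and controlling each term by proximal steps.

## 2. Assumptions

Throughout, $(\mathcal M,d)$ is a Polish NPC space and $\sigma_X<\infty$. Nothing else is assumed.

Let $T_x$ be the completed tangent cone at $x$ and $\log_x:\mathcal M\to T_x$ the logarithm map. Write $|u|$ for the distance from $u$ to the apex, and $\langle u,w\rangle=(|u|^2+|w|^2-d(u,w)^2)/2$. We use the following standard facts; see [1], [4, Chapter II.3] and [17]. Convexity always means convexity along geodesics.

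**(G1)** Distances from a point are convex. For a geodesic $\gamma:[0,1]\to\mathcal M$, the *CN inequality* holds:
$$d(\gamma_t,y)^2\le(1-t)d(\gamma_0,y)^2+t\,d(\gamma_1,y)^2-t(1-t)d(\gamma_0,\gamma_1)^2 .$$
If $b$ is the Fréchet mean of $Q$, the *variance inequality* holds: $\int\{d(x,y)^2-d(x,b)^2\}\,\mathrm dQ(x)\ge d(b,y)^2$.

**(G2)** $T_x$ is a Polish NPC space, $|\log_xy|=d(x,y)$, and
$$2\langle\log_xc,\log_xy\rangle\ge d(x,c)^2+d(x,y)^2-d(c,y)^2 .$$

**(G3)** The function $\langle\cdot,w\rangle$ is positively homogeneous, concave and $|w|$-Lipschitz. If $w\oplus w'$ denotes twice the midpoint of $w$ and $w'$, then
$$|w\oplus w'|^2=|w|^2+|w'|^2+2\langle w,w'\rangle,\qquad \langle u,w\rangle+\langle u,w'\rangle\le\langle u,w\oplus w'\rangle .$$

**(G4)** If $b$ is the Fréchet mean of $Q$, then $\int\langle u,\log_by\rangle\,\mathrm dQ(y)\le0$ for all $u\in T_b$.

**(G5)** A family of bounded closed convex sets has a common point if every finite subfamily does. If $f$ is proper, convex and lower semicontinuous and $\eta>0$, then $f+d(\cdot,u')^2/\eta$ has a unique minimizer $u''$, and it exceeds its minimum by at least $d(\cdot,u'')^2/\eta$.

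Fact (G3) follows from the CN inequality in $T_x$, which is an equality for distances from the apex, and from the fact that $-\langle\cdot,w\rangle/|w|$ is a Busemann function. Fact (G4) follows from the first variation formula.

**Definition 1.** Put $Y=\log_{x^*}X$ and $Y_i=\log_{x^*}X_i$. The *directional variance* of $P$ is
$$\lambda_X=\sup\{\operatorname{Var}\langle u,Y\rangle:\ u\in T_{x^*},\ |u|\le1\}.$$

Always $\lambda_X\le\sigma_X^2$. On a Hadamard manifold, $\lambda_X$ and $\sigma_X^2$ are the operator norm and the trace of the covariance of $Y$.

## 3. Robustified empirical Fréchet means

We first give explicit bounds in terms of $\sigma_X$. Both estimators replace the square by the convex loss
$$\ell(t)=t\arctan t-\tfrac12\log(1+t^2),\qquad \ell'(t)=\arctan t .$$
Their objectives are convex and coercive, so minimizers exist by (G5). The proofs enclose the exceptional events in measurable ones, so any minimizer may be used.

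**Theorem 1.** *Given $\sigma,r>0$, put $s=\sqrt{\sigma^2+r^2}$ and let $k>0$ solve*
$$\frac{(1+k^2)\arctan k}{k}=\frac{\operatorname{artanh}(r/s)}{r/s}.$$
*Let $\hat x$ minimize $\sum_i\ell(k\,d(x,X_i)/s)$. If $\sigma_X\le\sigma$, then for every $n\ge1$,*
$$\mathbb P\big(d(\hat x,x^*)\ge r\big)\le2\,(1+r^2/\sigma^2)^{-n/2}.$$

A solution $k$ exists because the left side is continuous, with limits $1$ at zero and $\infty$ at infinity. When no bound on $\sigma_X$ is known, we fit a concomitant scale in the sense of Huber [10].

**Theorem 2.** *Given $0<L<n/2$, let $\hat x$ minimize*
$$G(x)=\inf_{\tau>0}\Big\{\sum_i\tau\,\ell\big(d(x,X_i)/\tau\big)+\frac{L\tau}2\Big\}.$$
*Then*
$$\mathbb P\Big(d(\hat x,x^*)>\sigma_X\sqrt{\frac{2L}{n-2L}}\Big)\le2(L+2)^2e^{-L}.$$

This gives the radius $(\sqrt2+o(1))\,\sigma_X\sqrt{\log(1/\Delta)/n}$ as $\Delta\to0$ and $\log(1/\Delta)/n\to0$, uniformly over $\mathcal M$ and $P$. For $\Delta=0.01$ one may take $L=10.4$. The radius is then about $4.6\,\sigma_X/\sqrt n$ for large $n$, against about $24\,\sigma_X/\sqrt n$ in [11].

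The matching lower bound is the usual two-point argument, with the extremal laws used in [8, 15].

**Proposition 1.** *Suppose $\mathcal M$ contains a geodesic of length $2\sqrt{\sigma^2+r^2}$, where $\sigma,r>0$. For every estimator there is a law $P$ with $\lambda_X=\sigma_X^2=\sigma^2$ and*
$$\mathbb P\big(d(\hat x,x^*)\ge r\big)\ge\tfrac12(1+r^2/\sigma^2)^{-n/2}\exp\big(-\sqrt n\,\operatorname{arsinh}(r/\sigma)\big).$$

Hence the minimax exponent as $n\to\infty$ is exactly $\frac12\log(1+r^2/\sigma^2)$ in every such space, whatever its dimension or curvature. Moreover, error probability at most $\Delta<1/2$ forces
$$\sqrt n\,r/\sigma\ge\sqrt{2\log(1/(2\Delta))}-1.\tag{2}$$
Since $\sigma$ and $r$ can be scaled down together, (2) applies in every NPC space with two distinct points.

## 4. Randomly weighted Fréchet means

This section contains the geometry needed to replace $\sigma_X^2$ by $\lambda_X$. The first result says that sampling shrinks a variance no more than it does in a Hilbert space. Its proof is a weighted form of the second-moment arguments in [3, 17].

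**Proposition 2 (Sampling inequality).** *Let $(\kappa_i,\xi_i)$, $1\le i\le N$, be i.i.d., where $\kappa_1>0$, $\mathbb E\kappa_1^2<\infty$, and $\xi_1$ takes finitely many values in $\mathcal M$. Then*
$$\mathbb E\Big[\sum_i\kappa_i\cdot\min_c\sum_i\kappa_i\,d(\xi_i,c)^2\Big]\ge N(N-1)\,\mathbb E\kappa_1\cdot\min_c\mathbb E\big[\kappa_1d(\xi_1,c)^2\big].$$

For $N\ge2$, let $G_1,\dots,G_N$ be independent Gamma variables with shape $1/N$ and scale $1$. Put $U_j=G_j/\sum_iG_i$. The Dirichlet vector $U$ is independent of $\sum_iG_i$, which is standard exponential. Computing $\mathbb E\exp(-t\sum_jG_j\gamma_j)$ in two ways gives the first identity below, for $t,\gamma_j\ge0$. Multiplying by $t$ and letting $t\to\infty$ gives the second, for $\gamma_j>0$:
$$\mathbb E\frac1{1+t\sum_jU_j\gamma_j}=\prod_j(1+t\gamma_j)^{-1/N},\qquad\mathbb E\frac1{\sum_jU_j\gamma_j}=\prod_j\gamma_j^{-1/N}.\tag{3}$$
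These are the classical Markov–Krein identities [7].

A *candidate* is a pair $(x,v)\in\mathcal M\times(0,\infty)$, thought of as a mean and a directional variance. For candidates $(x_1,v_1),\dots,(x_N,v_N)$ and $a\in[0,\infty)^N$, put
$$V(a)=\min_{c\in\mathcal M}\sum_ja_j\frac{d(x_j,c)^2}{v_j},\qquad\overline V=\mathbb E\,V(U).$$

**Proposition 3 (Approximate Helly inequality).** *For each $\theta\in(0,1)$ there is $N=N(\theta)$ with the following property. Every finite family $(x_j,v_j)_{j\in J}$ of candidates in an NPC space has $N$ members, repetitions allowed, for which*
$$\overline V\ge\frac{1-\theta}2\,\inf_{c\in\mathcal M}\max_{j\in J}\frac{d(x_j,c)^2}{v_j}.$$

The factor $1/2$ produces the Gaussian constant. Allowing unequal $v_j$ is what permits an estimator that does not know the variances.

## 5. A tournament with teams

In the tournaments of [14, 19], a point faces one opponent at a time. Here a candidate faces a team. For a candidate $(x,v)$ and $c,y\in\mathcal M$, let
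$$\varphi_{x,v}(c,y)=\Big(1+\frac{d(x,y)^2-d(c,y)^2-d(x,c)^2}{2v}\Big)_+^2 .$$

**Definition 2.** Fix $\theta\in(0,1/10]$ and $K\in\mathbb N$. A *team* against $(x,v)$ is a list $c_1,\dots,c_K\in\mathcal M$ with $d(x,c_k)^2\le\theta v$ for all $k$. The *score* against $(x,v)$ is the supremum over teams
$$\Lambda(x,v)=\sup\Big\{\sum_{i=1}^n\log\Big(\frac1K\sum_k\varphi_{x,v}(c_k,X_i)\Big)+\frac{(1-2\theta)n}{K}\sum_k\frac{d(x,c_k)^2}v\Big\}.$$

Taking all $c_k=x$ shows that $\Lambda\ge0$. The next result says that candidates which disagree cannot all have small scores. It holds for every dataset.

**Proposition 4.** *Given $N$ and $\theta$, there are $K\in\mathbb N$ and $\delta>0$, depending on nothing else, such that any $N$ candidates satisfy*
$$\max_j\Lambda(x_j,v_j)\ge(1-3\theta)\,n\min\{\overline V,\delta\}.$$

The true mean, on the other hand, has a small score.

**Proposition 5.** *Put $C_0=2+K\log(1+K/\theta)$. If $v>0$ and $\lambda_X\le(1-\theta)v$, then*
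$$\log\mathbb E\,e^{\Lambda(x^*,v)}\le C_0+\frac{K\sigma_X^2}{\theta v}.$$

**Definition 3.** Given $\varepsilon\in(0,1]$ and $\Delta\in(0,1)$, let $\theta=\varepsilon/10$. Take $N$ from Proposition 3 and then $K$ from Proposition 4. Put
$$\Theta=(1+\theta)\big(\log(1/\Delta)+C_0\big),\qquad z^2=\frac{2\Theta}{(1-5\theta)n}.$$
The set of *undefeated candidates* is $\mathcal C=\{(x,v):\Lambda(x,v)<\Theta\}$. The estimator is
$$x_T=\arg\min_{y\in\mathcal M}\ \sup_{(x,v)\in\mathcal C}\big\{d(y,x)^2-z^2v\big\},$$
with $x_T=X_1$ if $\mathcal C$ is empty.

**Theorem 3.** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\mathcal M$ be any NPC space, $\Delta\in(0,1)$ and $n\ge C_\varepsilon\log(e/\Delta)$. Then $x_T$ is well defined and measurable. For every $P$ with finite second moment, with probability at least $1-\Delta$,*
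$$d(x_T,x^*)\le(1+\varepsilon)\sqrt{\frac{2\lambda_X\log(1/\Delta)}n}+C_\varepsilon\frac{\sigma_X}{\sqrt n}.$$

By (2), the theorem becomes false if $1+\varepsilon$ is replaced by any constant below $1$, whatever the value of $C_\varepsilon$. This is so in each NPC space with two distinct points.

The theorem improves the bounds of [19] for $\eta=d^2$ in three ways. The entropy conditions and the slower infinite-dimensional rates disappear. The factor $\log(1/\Delta)$ multiplies $\lambda_X$ rather than $\sigma_X^2$, which is smaller by the dimension for an isotropic law on a manifold. Finally, the constant in that term is optimal.

## 6. Concluding remarks

At high confidence, neither heavy tails nor non-positive curvature increases the leading term of the Gaussian radius.

The results have limitations. They concern new estimators, not the geometric-median-of-means itself, and they do not treat the power means $\eta=d^\alpha$, $\alpha<2$, or contaminated data. The constant $C_\varepsilon$ from our proof is very large, so Theorem 3 does not identify the best constant in front of $\sigma_X/\sqrt n$. We have no efficient algorithm for $x_T$. For numerical use, the convex problems of Section 3 are preferable.

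## Appendix A. Proofs of theorems

The lemmas used here, and the proofs of the propositions, are in Appendix B. For a positive quadratic $g(t)=g_0+g_1t+g_2t^2$ with $g_1\ge0$, define
$$Z_g=\sup_{u\in T_{x^*},\,|u|\le1}\ \sum_i\Big\{\frac{1+\xi_i(u)}2\log g(|Y_i|)+\frac{1-\xi_i(u)}2\log g(-|Y_i|)\Big\},$$
where $\xi_i(u)=\langle u,Y_i\rangle/|Y_i|\in[-1,1]$ and $0/0=0$.

### A.1. Proofs of theorems in Section 3

**Proof of Theorem 1.** Rescale the metric so that $\sigma^2+r^2=1$. Put
$$g(t)=\frac\sigma2\Big\{1+\Big(\sigma+\frac{rt}\sigma\Big)^2\Big\},\qquad f(t)=\log g(r+t)=\log\frac{(1+rt)^2+\sigma^2}{2\sigma},$$
and $\psi(t)=\operatorname{artanh}(r)\arctan(kt)/\arctan k$. By the choice of $k$,
$$f(\pm1)=\psi(\pm1)=\pm\operatorname{artanh}r,\qquad f'(\pm1)=\psi'(\pm1)=r .$$
The function $f'-\psi'$ is a cubic with positive leading coefficient divided by a positive polynomial. Its roots are $-1$, $1$ and, by Rolle's theorem, a point between them. So $f-\psi$ is smallest at $\pm1$, and $\psi\le f$.

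Suppose $d(\hat x,x^*)\ge r$, and let $m\in[x^*,\hat x]$ be at distance $r$ from $x^*$. By convexity, $m$ minimizes the objective on $[x^*,m]$. Apply Lemma 3 with $\tau=1/k$, $b=0$, $p_0=\sigma$ and $p_1=1/\sigma$. It gives $Z_g\ge0$. Since $g_0+g_2\sigma^2=\sigma$, Lemma 2 and Markov's inequality bound the probability of this event by $2\sigma^n=2(1+r^2/\sigma^2)^{-n/2}$. ∎

**Proof of Theorem 2.** The idea of testing a linear combination of the location and scale equations comes from [12]; see also [20].

The case $\sigma_X=0$ is trivial. Otherwise put $r=\sigma_X\sqrt{2L/(n-2L)}$ and rescale so that $\sigma_X^2+r^2=1$. Then $r^2=2L/n$. For $\gamma\in[0,1]$ let
$$g_\gamma(t)=1+3\gamma(T+T^2),\quad T=\frac{r(t-r)}2,\qquad\zeta(\gamma)=Z_{g_\gamma}+\frac{3\gamma L}2 .$$
The quadratic $g_\gamma$ is positive, and its linear coefficient is $3\gamma r(1-r^2)/2\ge0$. Lemma 2 gives
$$\mathbb Ee^{\zeta(\gamma)}\le2(1-3\gamma r^2/4)^ne^{3\gamma L/2}\le2.\tag{4}$$
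For $\alpha\in[0,1]$ we have $g_{\alpha\gamma}\ge g_\gamma^\alpha$, and hence $\zeta(\alpha\gamma)\ge\alpha\zeta(\gamma)$.

Suppose $d(\hat x,x^*)>r$, and let $m\in[x^*,\hat x]$ be at distance $r$ from $x^*$. The function $G$ is convex, because $\tau\ell(t/\tau)$ is jointly convex and increasing in $t\ge0$. So $m$ minimizes $G$ on $[x^*,m]$. Not all $X_i$ equal $m$, since otherwise $\hat x=m$. The infimum defining $G(m)$ is therefore attained at the $\tau>0$ with
$$\sum_i\log\big(1+d(m,X_i)^2/\tau^2\big)=L.\tag{5}$$
For this $\tau$, the point $m$ also minimizes $\sum_i\ell(d(\cdot,X_i)/\tau)$ on $[x^*,m]$.

Put $w=2/(r\tau)$, $\gamma=w^2/(1+w^2)$, $b=2-3\gamma$ and $a=(1+b)w$. Then $a^2=(1+b)(2-b)$ and $g_\gamma(r+\tau t)=1+at+(1+b)t^2$. Moreover,
$$a\arctan t+\frac b2\log(1+t^2)\le\log\big(1+at+(1+b)t^2\big).$$
Indeed, the right side minus the left vanishes at $0$ and has derivative
$$\frac{t(at-b)^2}{(1+t^2)(1+at+(1+b)t^2)}.$$
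The quadratic $g_\gamma$ has the form required in Lemma 3, with $p_1^2=3\gamma/(4-3\gamma)\le3$ and $p_0=(1-r^2)p_1$. That lemma and (5) give $Z_{g_\gamma}\ge bL/2$, that is, $\zeta(\gamma)\ge L$.

If $\gamma\ge1/(L+1)$, then
$$\int_0^1e^{\zeta(\gamma')}\,\mathrm d\gamma'\ge\gamma\,\frac{e^L-1}L\ge\frac{e^L}{(L+1)^2}.$$
By (4), this has probability at most $2(L+1)^2e^{-L}$.

If $\gamma<1/(L+1)$, then $\tau^2>2n$, and (5) gives $\prod_i\{1+(|Y_i|+r)^2/(2n)\}\ge e^L$. Since $\mathbb E(|Y|+r)^2\le2$, this has probability at most $e^{1-L}$. The two bounds sum to at most $2(L+2)^2e^{-L}$. ∎

### A.2. Proof of the theorem in Section 5

**Proof of Theorem 3.** Take $C_\varepsilon$ so large that the condition on $n$ implies $\Theta\le(1-3\theta)n\delta$. By Proposition 4, any $N$ members of $\mathcal C$ satisfy $\overline V<\Theta/((1-3\theta)n)$. By Proposition 3, each finite subfamily of $\mathcal C$ then satisfies
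$$\inf_c\max_j\frac{d(x_j,c)^2}{v_j}<z_0^2:=\frac{2\Theta}{(1-4\theta)n}.$$
Suppose $\mathcal C$ is nonempty. By (G5), there is a point $m$ with $d(m,x)\le z_0\sqrt v$ for all $(x,v)\in\mathcal C$.

Let $\Gamma(y)$ be the supremum in Definition 3. Its terms are at most $(d(y,m)+z_0\sqrt v)^2-z^2v$, and $z_0<z$. Thus, for $y$ in a bounded set, only candidates with bounded $v$, and hence bounded $x$, matter. So $\Gamma$ is finite and locally Lipschitz. It is strongly convex by the CN inequality, and so has a unique minimizer $x_T$. Since $\Gamma(x_T)\le\Gamma(m)\le0$,
$$d(x_T,x)^2\le z^2v\quad\text{for all }(x,v)\in\mathcal C.\tag{6}$$

For measurability, note that $e^\Lambda$ is jointly continuous in $(x,v)$ and the data. This is because balls in a geodesic space vary continuously in Hausdorff distance, and $\varphi$ is Lipschitz on bounded sets on which $v$ is bounded away from zero. So the supremum defining $\Gamma$ can be restricted to a fixed countable dense set of candidates, and each $\Gamma(y)$ is measurable. By strong convexity, $x_T$ is the limit as $j\to\infty$ of the first point of a fixed dense sequence at which $\Gamma<\inf\Gamma+1/j$.

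Now let $L=\log(1/\Delta)$, suppose $\sigma_X>0$, and take
$$v=\frac{\lambda_X}{1-\theta}+\frac{K\sigma_X^2}{\theta^2(L+C_0)}.$$
Proposition 5 gives
$$\mathbb P\big(\Lambda(x^*,v)\ge\Theta\big)\le\exp\{C_0+\theta(L+C_0)-\Theta\}=\Delta .$$
Outside this event, (6) applies to $(x^*,v)$. We have $\lambda_X\le\sigma_X^2$ and $(1+\theta)/\{(1-\theta)(1-5\theta)\}\le(1+\varepsilon)^2$. Hence
$$d(x_T,x^*)^2\le\frac{2(1+\varepsilon)^2}n\Big\{\lambda_XL+\Big(C_0+\frac K{\theta^2}\Big)\sigma_X^2\Big\}.$$
Taking square roots proves the bound. If $\sigma_X=0$, the data are almost surely constant, the argument applies to every $v>0$, and $x_T=x^*$. ∎

## Appendix B. Lemmas and proofs of propositions

### B.1. Some lemmas

Fix $(x,h)\in\mathbb R^2$. For $p\in\mathbb R$, put $R=\sqrt{(x-p)^2+h^2}$ and $\xi=(x-p)/R$. For $f:\mathbb R\to\mathbb R$, let
$$\Phi_f(p)=\frac{1+\xi}2f(p+R)+\frac{1-\xi}2f(p-R).$$
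This expression is linear and monotone in $f$.

**Lemma 1.** *Let $f(t)=\log(1+t^2)$ and $0<p_0<p_1$. If $p_1\le\sqrt3$ or $p_0p_1\le1$, then $\Phi_f(p_1)\le\Phi_f(p_0)$.*

*Proof.* If $h=0$, then $\Phi_f\equiv f(x)$. Assume $h\ne0$.

Suppose first that $p_1\le\sqrt3$. Write $B(R)=\{f(p+R)-f(p-R)\}/2$. Since $\mathrm dR/\mathrm dp=-\xi$, differentiation gives
$$\Phi_f'(p)=(1-\xi^2)\{B'(R)-B(R)/R\}.$$
With $w=R^2/(1+p^2)$ and $c=(1-p^2)/(1+p^2)$,
$$B'(R)=\frac{2p}{1+p^2}\cdot\frac{1-w}{1+2cw+w^2}.$$
For $0<p\le\sqrt3$ we have $c\ge-1/2$. The derivative of the last fraction has the sign of $w^2-2w-1-2c$, which is nonpositive for $w\le1$. So $B$ is concave on that range, and $B(0)=0$. For $w>1$ we have $B'\le0\le B$. In both cases $B'\le B/R$, so $\Phi_f'(p)\le0$.

Suppose next that $p_0p_1\le1$. Write $f=\int_1^\infty(v^{-1}-f_v)\,\mathrm dv$, where $f_v(t)=1/(v+t^2)$. With $W=v+x^2+h^2$, direct calculation gives
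$$\Phi_{f_v}(p)=\frac{W-4px+4p^2}{(W-2px)^2+4p^2v}=\frac1W+\frac{4h^2}{W\{(W/p-2x)^2+4v\}}.$$
Since $W\ge2|x|$ and $1/p_0+1/p_1\ge2$, we have $(W/p_0-2x)^2\ge(W/p_1-2x)^2$. So $\Phi_{f_v}(p_1)\ge\Phi_{f_v}(p_0)$, and integrating over $v$ finishes the proof. ∎

The next lemma carries Pinelis's hyperbolic cosine argument [16] over to the tangent cone.

**Lemma 2.** $\mathbb Ee^{Z_g}\le2(g_0+g_2\sigma_X^2)^n$.

*Proof.* Define $A_i$ and $B_i\ge0$ by $A_i\pm B_i=\log g(\pm|Y_i|)$. Let $S_0=0$ and $S_i=S_{i-1}\oplus(B_iY_i/|Y_i|)$. By (G3), $Z_g\le\sum_iA_i+|S_n|$, so $e^{Z_g}\le2e^{\sum_iA_i}\cosh|S_n|$.

Put $\xi=\langle S_{i-1},Y_i\rangle/(|S_{i-1}||Y_i|)$. Convexity of $t\mapsto\cosh\sqrt t$ and (G3) give
$$\begin{aligned}e^{A_i}\cosh|S_i|&\le e^{A_i}\big(\cosh B_i\cosh|S_{i-1}|+\xi\sinh B_i\sinh|S_{i-1}|\big)\\&=(g_0+g_2|Y_i|^2)\cosh|S_{i-1}|+g_1|Y_i|\,\xi\sinh|S_{i-1}|.\end{aligned}$$
By (G4), the last term has nonpositive mean given $Y_1,\dots,Y_{i-1}$. Iterating proves the claim. ∎

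**Lemma 3.** *Let $r,\tau>0$. Suppose $d(x^*,m)=r$ and $m$ minimizes $\sum_i\ell(d(\cdot,X_i)/\tau)$ on $[x^*,m]$. Let $g$ be a positive multiple of $1+\{p_0+(p_1-p_0)t/r\}^2$, with $p_0,p_1$ as in Lemma 1. Suppose that, for some $a\ge0$ and $b\in\mathbb R$,*
$$a\arctan t+\frac b2\log(1+t^2)\le\log g(r+\tau t)\quad\text{for all }t\in\mathbb R .$$
*Then $Z_g\ge\frac b2\sum_i\log(1+d(m,X_i)^2/\tau^2)$.*

*Proof.* Place the Euclidean comparison triangle of $x^*,m,X_i$ at $(0,0),(r,0),(x_i,h_i)$. Put $R_i=d(m,X_i)$ and $\chi_i=(x_i-r)/R_i$. By the CN inequality, the differentiable function
$$t\mapsto\sum_i\ell\Big(\sqrt{(x_i-t)^2+h_i^2}\,\big/\tau\Big)$$
dominates the objective along $[x^*,m]$, with equality at $t=r$. So it is also minimized on $[0,r]$ at $r$. Differentiating there gives $\sum_i\chi_i\arctan(R_i/\tau)\ge0$.

Let $\Phi^i$ denote $\Phi$ for the point $(x_i,h_i)$. The hypothesis, followed by Lemma 1 after a similarity of the plane, gives
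$$a\chi_i\arctan(R_i/\tau)+\frac b2\log(1+R_i^2/\tau^2)\le\Phi^i_{\log g}(r)\le\Phi^i_{\log g}(0).$$
For $u=r^{-1}\log_{x^*}m$, (G2) gives $x_i\le\langle u,Y_i\rangle$. Since $g(|Y_i|)\ge g(-|Y_i|)$, the quantity $\Phi^i_{\log g}(0)$ is at most the $i$th summand of $Z_g$ at $u$. Sum over $i$. ∎

**Lemma 4.** *Let $\mathcal B\subset T_{x^*}$ be a closed ball about the apex, let $\alpha,\eta>0$, and put $f(u,Y)=(\alpha+\langle u,Y\rangle)_+^2$. If $\mathbb Ef(u,Y)\le M$ for all $u\in\mathcal B$, then for every $m\ge0$,*
$$\mathbb E\sup_{u\in\mathcal B}e^{-|u|^2/\eta}\prod_{i=1}^mf(u,Y_i)\le(M+\eta\sigma_X^2)^m .$$

*Proof.* By (G3), $-\log f(\cdot,Y_i)$ is convex and lower semicontinuous, and it is finite at the apex. Start from $u_0=0$. Let $u_i$ maximize $f(u,Y_i)e^{-d(u,u_{i-1})^2/\eta}$ over $\mathcal B$, with maximum $M_i$. By (G5),
$$f(u,Y_i)\,e^{-d(u,u_{i-1})^2/\eta}\le M_i\,e^{-d(u,u_i)^2/\eta},\qquad u\in\mathcal B .$$
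This inequality also shows that $u_i$ depends continuously on $(u_{i-1},Y_i)$. Multiplying over $i$ bounds the supremum in the lemma by $\prod_iM_i$.

With $t=d(u,u_{i-1})$, the Lipschitz property and Cauchy–Schwarz give
$$f(u,Y_i)\le\Big(\sqrt{f(u_{i-1},Y_i)}+t|Y_i|\Big)^2\le\big(f(u_{i-1},Y_i)+\eta|Y_i|^2\big)(1+t^2/\eta).$$
Hence $M_i\le f(u_{i-1},Y_i)+\eta|Y_i|^2$. Its mean given $Y_1,\dots,Y_{i-1}$ is at most $M+\eta\sigma_X^2$. ∎

### B.2. Proofs of propositions

**Proof of Proposition 1.** Identify the geodesic with $[-s,s]$, where $s^2=\sigma^2+r^2$. Let $P_\pm$ put mass $(1\pm r/s)/2$ at $s$ and the rest at $-s$. Their Fréchet means are $\pm r$, and both have $\lambda_X=\sigma_X^2=\sigma^2$.

The open balls of radius $r$ about the two means are disjoint. So the two error probabilities sum to at least
$$\sum_{y\in\{-s,s\}^n}\min\{P_+^n(y),P_-^n(y)\}=(\sigma/s)^n\,\mathbb E\exp\big(-|S|\operatorname{arsinh}(r/\sigma)\big),$$
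where $S$ is a sum of $n$ independent random signs. Apply Jensen's inequality and $\mathbb E|S|\le\sqrt n$. ∎

**Proof of Proposition 2.** Let $b$ minimize $\mathbb E[\kappa_1d(\xi_1,\cdot)^2]$, and put $w_i=\log_b\xi_i$. By (G4), $\mathbb E[\kappa_1\langle u,w_1\rangle]\le0$ for all $u\in T_b$. Let $S_0=0$ and $S_i=S_{i-1}\oplus\kappa_iw_i$. Then (G3) gives $\mathbb E|S_N|^2\le N\,\mathbb E[\kappa_1^2|w_1|^2]$.

For any $c$, put $u=\log_bc$. By (G2) and (G3),
$$\sum_i\kappa_id(\xi_i,c)^2\ge\sum_i\kappa_i|w_i|^2-2|u||S_N|+|u|^2\sum_i\kappa_i\ge\sum_i\kappa_i|w_i|^2-\frac{|S_N|^2}{\sum_i\kappa_i}.$$
Multiply by $\sum_i\kappa_i$ and take expectations. The $N$ diagonal terms absorb $\mathbb E|S_N|^2$, and the off-diagonal terms give the claim. ∎

**Proof of Proposition 3.** We may assume that the infimum is positive and, after scaling all $v_j$, equal to $1$. We shall sample the $N$ members at random.

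*Step 1: the sampling law.* The functions $f_j(c)=d(x_j,c)/\sqrt{v_j}$ are convex. So the set of vectors in $\mathbb R^J$ that dominate $(f_j(c))_j$ for some $c$ is convex. It is disjoint from $(-\infty,1)^J$. Separation gives a probability vector $\rho$ on $J$ with
$$\mathbb E_\rho f(c)\ge1\quad\text{for all }c.\tag{7}$$

Put $W_j=1/v_j$. Scaling $d^2$ and all $v_j$ by a common factor changes neither $f_j$ nor $V$, so we may assume $\mathbb E_\rho W=1$. Let $\omega=(2+W)/3$ and $\pi_j=\omega_j\rho_j$. Then $\pi$ is a probability vector. Put $B=\mathbb E_\rho[W/\omega]$, which lies in $(0,1]$ by Jensen's inequality. From $2+W=3\omega$ we get
$$A:=\mathbb E_\rho[1/\omega]=\frac{3-B}2,\qquad p:=\mathbb E_\rho[W^2/\omega]=3-2B .$$

Draw $j_1,\dots,j_N$ independently from $\pi$, independently of the Gamma variables, and put $\kappa_i=G_iW_{j_i}$. By homogeneity, the average $I$ of $\overline V$ over this draw is
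$$I=\mathbb E\min_c\sum_i\kappa_i\,d(x_{j_i},c)^2 .$$
It suffices to show that $I\ge(1-\theta)/2$ for some $N$ depending only on $\theta$.

*Step 2: an integral bound.* Let $\phi(t)=\mathbb Ee^{-t\kappa_1}=\mathbb E_\pi(1+tW)^{-1/N}$. Insert $1=\sum_i\kappa_i\int_0^\infty e^{-t\sum_i\kappa_i}\,\mathrm dt$ in the formula for $I$. For each $t$, apply Proposition 2 to the law of $(\kappa_1,x_{j_1})$ tilted by $e^{-t\kappa_1}/\phi(t)$. Since $\mathbb E[G_1e^{-sG_1}]=N^{-1}(1+s)^{-1-1/N}$, this gives
$$I\ge\int_0^\infty\big(-\phi^{N-1}\big)'(t)\ \min_c\mathbb E_\pi\frac{f(c)^2}{(1+tW)^{1+1/N}}\,\mathrm dt .$$
By (7) and Cauchy–Schwarz, the minimum is at least $1/F(t)$, where
$$F(t)=\mathbb E_\rho\frac{(1+tW)^{1+1/N}}\omega\le A+Bt+\frac{3t(1+t)}N.\tag{8}$$
Here we used $(1+tW)^{1/N}\le1+tW/N$ and $(1+tW)/\omega\le3(1+t)$. The function $\phi^{N-1}$ decreases strictly from $1$ to $0$. Writing $t(u)$ for its inverse, we obtain
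$$I\ge\int_0^1\frac{\mathrm du}{F(t(u))}.$$

*Step 3: a bound on $t(u)$.* For $s\ge0$, Cauchy–Schwarz gives
$$1=(\mathbb E_\rho W)^2\le\mathbb E_\pi\Big[\frac W{1+sW}\Big]\,(B+ps).$$
By (3), $(1+y)^{-1/N}=\mathbb E(1+yU_1)^{-1}$ for $y\ge0$. Using this twice,
$$1-\phi(t)=\mathbb E\,\mathbb E_\pi\frac{tU_1W}{1+tU_1W}\ge\mathbb E\frac{tU_1}{B+ptU_1}=\frac{1-(1+pt/B)^{-1/N}}p .$$
Since $\log(1/u)\ge(N-1)\{1-\phi(t(u))\}$, it follows that $t(u)\le B\tau_N(u)$, where
$$\tau_N(u)=\frac1p\Big\{\Big(1-\frac{p\log(1/u)}{N-1}\Big)_+^{-N}-1\Big\}\in[0,\infty].$$
With (8) and $B\le1$, this yields
$$I\ge\int_0^1\frac{\mathrm du}{A+B^2\tau_N+3\tau_N(1+\tau_N)/N}.\tag{9}$$

*Step 4: the limit.* The right side of (9) depends only on $N$ and $B$, and its integrand lies in $[0,1]$. As $N\to\infty$, $\tau_N(u)\to\tau(u)=(u^{-p}-1)/p$, uniformly over $B\in(0,1]$ and $u$ bounded away from zero. So the integral converges, uniformly in $B$, to $\int_0^1(A+B^2\tau)^{-1}\,\mathrm du$.

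Finally, $1/y\ge2u-u^2y$ for $y>0$, and $\int_0^1u^2\tau(u)\,\mathrm du=1/\{3(3-p)\}=1/(6B)$. Therefore
$$\int_0^1\frac{\mathrm du}{A+B^2\tau}\ge1-\frac A3-\frac B6=\frac12 .$$
This proves the proposition. ∎

**Proof of Proposition 4.** We may assume $\overline V>0$.

*Step 1: rounding the weights.* Let $U_{\min}=\min_jU_j$ and $\mu=\mathbb EU_{\min}>0$. The function $V$ is coordinatewise nondecreasing and positively homogeneous. Hence $U_{\min}V(\mathbf 1)\le V(U)\le V(\mathbf 1)$, and so $V(\mathbf 1)\le\overline V/\mu$.

Choose an integer $H\ge N$ with $\mathbb E\min\{1,(HU_{\min})^{-1}\}\le\theta\mu/2$. Let $U'=\lfloor HU\rfloor/H$, coordinatewise. Then $U'\ne0$ and $(1-(HU_{\min})^{-1})_+U\le U'\le U$. Consequently $\mathbb EV(U')\ge(1-\theta/2)\overline V$.

For each of the finitely many values $a$ of $U'$, choose a rational $q(a)$ between $(1-\theta/2)\mathbb P(U'=a)$ and $\mathbb P(U'=a)$. Then
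$$\sum_aq(a)V(a)\ge(1-\theta)\overline V,\qquad N\sum_aq(a)a_j\le1 .\tag{10}$$
Let $K$ be a common denominator of all the numbers $Nq(a)a_j$, and let $\delta=\theta\mu/H$. These depend only on $N$ and $\theta$.

*Step 2: the teams.* Let $c(a)$ attain $V(a)$, and put $t=\min\{1,\delta/\overline V\}^{1/2}$. Let $c_j(a)$ be the point at fraction $t$ of the geodesic from $x_j$ to $c(a)$. If $a_j>0$, then
$$d(x_j,c_j(a))^2/v_j\le t^2HV(a)\le t^2H\overline V/\mu\le\theta .$$
Form a team against $(x_j,v_j)$ in which a proportion $Nq(a)a_j$ of the members equal $c_j(a)$, for each $a$, and the rest equal $x_j$. By (10), the second term in Definition 2, averaged over $j$, is
$$(1-2\theta)\,n\,t^2\sum_aq(a)V(a)\ge(1-3\theta)\,n\min\{\overline V,\delta\}.$$
It remains to show that the logarithmic terms have a nonnegative sum over $j$.

*Step 3: a pointwise inequality.* Fix $y\in\mathcal M$ and put
$$b_j(a)=\frac{d(x_j,y)^2-d(c_j(a),y)^2-d(x_j,c_j(a))^2}{2v_j}.$$
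The CN inequality, followed by the variance inequality for the weights $a_j/v_j$, gives
$$\sum_ja_jb_j(a)\ge\frac t2\sum_j\frac{a_j}{v_j}\big\{d(x_j,y)^2-d(c(a),y)^2-d(x_j,c(a))^2\big\}\ge0 .$$
The average of $\varphi_{x_j,v_j}(\cdot,y)$ over the $j$th team is
$$e_j=1+N\sum_aq(a)a_j\big\{(1+b_j(a))_+^2-1\big\}\ge0 .$$

Let $\gamma_1,\dots,\gamma_N>0$ have product $1$. By Cauchy–Schwarz,
$$\sum_j\frac{a_j(1+b_j(a))_+^2}{\gamma_j}\ge\frac{(\sum_ja_j)^2}{\sum_ja_j\gamma_j}.$$
Therefore $N^{-1}\sum_je_j/\gamma_j\ge N^{-1}\sum_j\gamma_j^{-1}-\sum_aq(a)Q(a)$, where
$$Q(a)=\sum_j\frac{a_j}{\gamma_j}-\frac{(\sum_ja_j)^2}{\sum_ja_j\gamma_j}=\min_{h\in\mathbb R}\sum_ja_j\frac{(1-h\gamma_j)^2}{\gamma_j}.$$
The second expression shows that $Q$ is nonnegative and coordinatewise nondecreasing. So, by (3),
$$\sum_aq(a)Q(a)\le\mathbb EQ(U)=N^{-1}\sum_j\gamma_j^{-1}-1 .$$
Thus $N^{-1}\sum_je_j/\gamma_j\ge1$. The infimum of the left side over all such $\gamma$ is $\prod_je_j^{1/N}$. Hence $\sum_j\log e_j\ge0$. Apply this with $y=X_1,\dots,X_n$. ∎

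**Proof of Proposition 5.** Rescale the metric so that $v=1$. For integers $0\le j\le\theta n$, let
$$\mathcal B_j=\{u\in T_{x^*}:|u|^2\le(j+1)/n\},\qquad f_j(u,Y)=(1-j/n+\langle u,Y\rangle)_+^2 .$$
By (G4), centring $\langle u,Y\rangle$ can only increase $f_j$. Since $j/n+\lambda_X\le1$, every $u\in\mathcal B_j$ satisfies
$$\mathbb Ef_j(u,Y)\le(1-j/n)^2+\lambda_X(j+1)/n\le1+(1-j)/n.\tag{11}$$

Give a team the *type* $(j_1,\dots,j_K)$, where $j_k=\lfloor n\,d(x^*,c_k)^2\rfloor$, and write $\bar\jmath=K^{-1}\sum_kj_k$. Then $u_k=\log_{x^*}c_k$ lies in $\mathcal B_{j_k}$, and (G2) gives $\varphi_{x^*,1}(c_k,X_i)\le f_{j_k}(u_k,Y_i)$.

Fix a type. Expand the product over ordered partitions $(I_1,\dots,I_K)$ of $\{1,\dots,n\}$, with empty blocks allowed:
$$\prod_i\frac1K\sum_kf_{j_k}(u_k,Y_i)=K^{-n}\sum_{(I_k)}\prod_k\prod_{i\in I_k}f_{j_k}(u_k,Y_i).$$
In each term take the supremum over each $u_k\in\mathcal B_{j_k}$. The blocks are independent. Apply Lemma 4 to each block, using (11) and $\eta=K/(\theta n)$, and sum by the multinomial theorem. This gives
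$$\mathbb E\sup_{u_1,\dots,u_K}\prod_i\frac1K\sum_kf_{j_k}(u_k,Y_i)\le e^{\theta(\bar\jmath+1)}\Big(1+\frac{1-\bar\jmath}n+\frac{K\sigma_X^2}{\theta n}\Big)^n .$$

For teams of this type, the second term in Definition 2 is at most $(1-2\theta)(\bar\jmath+1)$. Summing over types,
$$\mathbb Ee^{\Lambda(x^*,1)}\le e^{2+K\sigma_X^2/\theta}\Big(\sum_{j\ge0}e^{-\theta j/K}\Big)^K\le e^{2+K\sigma_X^2/\theta}(1+K/\theta)^K .$$
This is the claim. ∎
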